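# Fault-Intolerant Process Planning with Unknown Stage Types: Near-Optimal Regret Against Every Plan at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Sequential Fault-Intolerant Process Planning* (SFIPP), a planner repeatedly picks one of $k$ actions at each of $m$ independent stages. It is rewarded only if every stage succeeds, and otherwise sees the first stage that failed. Stages that share an optimal action can be learned together. Existing SFIPP algorithms that do so must be told the grouping, and they can suffer linear regret when it is wrong.

We give a polynomial-time algorithm that is told only $m$, $k$ and the horizon $T$. Against every plan that uses $\ell$ distinct actions in $J$ runs of consecutive stages, its expected regret is $\widetilde O(\sqrt{\ell(J+k)T})$. The bound holds for all plans simultaneously and for arbitrary success probabilities, and it depends on $m$ only through logarithms. Up to logarithmic factors, it cannot be improved even by an algorithm that knows $\ell$ and $J$. The main idea is to explore only as long as the improvements found pay for the exploration.

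## 1 Introduction

Many processes produce nothing unless each of their steps works. A synthesis route is ruined by one failed reaction, and an assembly by one defective part. Kaczmarczyk, Choo, Boehmer, Tambe and Xu [KCB+25] introduced SFIPP to study learning in such processes. An instance is an unknown $m\times k$ matrix of success probabilities, and a plan chooses one action for each stage.

Learning all $mk$ entries is often wasteful, because the same supplier or machine setting may be best at many stages. In [KCB+25], two stages have the same *type* if they share an optimal action, while their other entries may be unrelated. That paper shows that merging stages of one type can reduce regret considerably. It also shows that merging stages of different types can cause linear regret. Since types are defined by the optimal actions that the planner is trying to learn, it is natural to ask:

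> *Can a planner exploit stage types without knowing what they are, how many there are, or whether any exist?*

The difficulty is that the right amount of exploration seems to depend on the answer. To compete with plans that use a single action, the planner can afford to lose only about $\sqrt{kT}$ successes. Standard algorithms that compete with all plans spend about $\sqrt{mkT}$ on exploration. In closely related bandit problems, this conflict is provably unavoidable [Lat15, MZ21]. We show that in SFIPP it costs only logarithmic factors.

### 1.1 Our Contributions

1. We give one efficient algorithm with expected regret $\widetilde O(\sqrt{\ell(J+k)T})$ against every plan that has $\ell$ distinct actions and $J$ runs (Theorem 1). The plan need not be optimal, so approximately valid types also help. Against an optimal plan, the algorithm attains each bound below without being told which case holds.

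   | Unknown structure | Regret, up to logarithms |
   |---|---|
   | One type | $\sqrt{kT}$ |
   | $\ell$ types, each an interval of stages | $\sqrt{\ell kT}$ |
   | $\ell$ types, arbitrarily interleaved | $\sqrt{\ell(m+k)T}$ |
   | None | $\sqrt{mkT}$ |

2. We prove a lower bound of $\Omega(\min\{T,\sqrt{\ell(J+k)T}\})$ for every feasible pair $(\ell,J)$, even when the pair is known (Theorem 2).

3. Our main tool is an improvement routine whose exploration cost is charged to the improvement it finds, apart from a $\widetilde O(\sqrt{kT})$ term (Theorem 6). A second routine finds a first success, even when almost every plan fails (Theorem 3).

4. For contextual bandits with finitely many i.i.d. contexts and bounded losses, we obtain the same adaptive bound against the optimal policy (Corollary 10).

**Outline of paper.** Section 2 gives the model, the main theorems and prior work. Section 3 finds a first success and Section 4 develops the improvement routine. Section 5 combines them, and Section 6 concludes. Three standard calculations are deferred to the appendix.

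**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Lambda=8+\lceil\log_2(mkT)\rceil$. The notation $\widetilde O$ hides fixed powers of $\Lambda$. The letter $C$ denotes a sufficiently large absolute integer constant, on which $O(\cdot)$ may depend. An event holds *with high probability* (w.h.p.) if it fails with probability $2^{-\Omega(C\Lambda)}$. All our union bounds are over a number of events polynomial in $C,m,k,T$, so they preserve this property.

## 2 Formalizing SFIPP with Unknown Stage Types

An instance is an unknown matrix $\mathbf P=(p_{s,a})\in[0,1]^{m\times k}$ with $k\ge2$. In each of $T$ rounds, the planner chooses a *plan* $x\in[k]^m$. Stage $s$ succeeds with probability $p_{s,x_s}$, independently of all other stages and rounds. The planner observes either the first failing stage or that the whole round succeeded. The *value* of $x$ and the *regret against* $x$ are

$$V(x)=\prod_{s=1}^m p_{s,x_s},\qquad R_T(x)=T\,V(x)-\mathbb E[\text{number of successful rounds}].$$

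For an optimal $x$, this is the expected regret of [KCB+25].

A *run* of $x$ is a maximal interval of stages on which $x$ is constant. Let $J(x)$ be the number of runs and $\ell(x)$ the number of distinct actions of $x$. We drop the argument when it is clear. An instance with $\ell$ stage types has an optimal plan with at most $\ell$ distinct actions.

**Example.** Consider

$$\mathbf P=\begin{bmatrix}0.9&0.8&0.1\\0.6&0.2&0.5\\0.69&0.7&0.3\\1&0.4&0.9\end{bmatrix}.$$

The optimal plan $(1,1,2,1)$ has $\ell=2$, $J=3$ and value $0.378$. The plan $(1,1,1,1)$ has $\ell=J=1$ and value $0.3726$. Merging all stages is nearly valid here, but it loses at least $0.0054$ per round forever. We want to compete with both plans, each at its own rate.

**Theorem 1.** *There is a randomized algorithm that receives only $m,k,T$, runs in time polynomial in them, and satisfies*

$$R_T(x)\le\widetilde O\Big(\sqrt{\ell(x)\,(J(x)+k)\,T}\Big)$$

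*for every instance $\mathbf P$ and every plan $x$.*

**Theorem 2.** *Let $\ell=J=1$, or let $2\le\ell\le\min\{J,k\}$ and $J\le m$. For every algorithm, there is an instance with an optimal plan $x$ such that $\ell(x)\le\ell$, $J(x)\le J$ and*

$$R_T(x)=\Omega\Big(\min\big\{T,\sqrt{\ell(J+k)T}\big\}\Big).$$

**Blocks.** By appending stages that always succeed, we may assume that $m$ is a power of two. We extend each comparison plan by repeating its last action. A *block of level $j$* is an interval $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[m]$. Every interval is a disjoint union of blocks, with at most two from each level.

For a block $I$, put $p_I(x)=\prod_{s\in I}p_{s,x_s}$ and $q_I(x)=1-p_I(x)$. We write $p_I(a)$ and $q_I(a)$ when the single action $a$ is used throughout $I$. We also use the telescoping identity

$$\prod_i\alpha_i'-\prod_i\alpha_i=\sum_i\Big(\prod_{j<i}\alpha_j\Big)(\alpha_i'-\alpha_i)\Big(\prod_{j>i}\alpha_j'\Big),\tag{1}$$

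which underlies the product-to-sum lemma of [KCB+25].

### 2.1 Connections to Prior Work

**SFIPP and cascading bandits.** The general algorithm of [KCB+25] runs one bandit per stage, which gives worst-case regret $O(m\sqrt{kT})$ with a minimax-optimal bandit. Its collapsing algorithms take the types as input. SFIPP is also a conjunctive cascading bandit [KWAS15], for which variance-aware methods give $\widetilde O(\sqrt{mkT})$ [LZW+22]. None of these guarantees improves when types are present but unknown.

**Contexts that share structure.** The closest earlier results concern context-lumpable bandits, where $m$ contexts fall into $r$ unknown groups with *identical* mean rewards. Lee et al. [LLA+23] proved regret $\widetilde O(\sqrt{r^3(m+k)T})$, and Lu and Zhang [LZ26] obtained the optimal $\widetilde O(\sqrt{r(m+k)T})$. Like Lee et al., we group rows by frequency, find a promising action by random probing, and then try it on every row. Like Lu and Zhang, we limit exploration with a baseline and early stopping. We assume no relation between rows, and we compete with all complexities at once.

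Azizi et al. [ADA+22] study a sequence of bandit tasks with few optimal arms. Their bound for a given subset size has a term growing as the $2/3$ power of the number of tasks, which they improve under an identifiability assumption. Measuring a comparator by its switches and its distinct actions goes back to full-information learning [BW02].

**Model selection.** Foster, Krishnamurthy and Luo [FKL20] asked whether one contextual bandit algorithm can attain the optimal rate for each of a nested sequence of policy classes. Marinov and Zimmert [MZ21] showed that this is impossible for general classes, even with i.i.d. contexts. With adaptively chosen contexts, it already fails for classes defined by the number of switches. Theorem 1 is a guarantee of the requested kind for a natural family of classes in SFIPP. It relies on the planner's ability to revisit a chosen part of the process.

**Borrowed tools.** Section 3 uses a Pólya urn, adaptive splitting of cells as in [Sli14], and randomly started tests of many lengths as in [AGO19]. The covering routine of Section 4 is a threshold greedy algorithm [BV14] with subsampling [MBK+15]. Conservative bandits [WSLS16] finance exploration from surplus already earned. We instead charge it to the future value of an improvement.

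## 3 Reaching a First Success

At first, every plan that the planner tries may fail early, leaving later stages unobserved. This section gives an algorithm, FirstSuccess, that stops at its first successful round or at round $T$.

**Theorem 3.** *Let $\tau\le T$ be the number of rounds played by FirstSuccess. For every plan $x$ with $V(x)>0$, we have $\mathbb E[\tau]\le\widetilde O(\ell(J+k)/V(x)^2)$.*

The algorithm treats a block as one stage until that block has failed too often. It draws actions to test from an urn that favors actions which have helped before. Set

$$\eta=1/\Lambda,\qquad N_0=C\Lambda^3,\qquad \rho=\frac{\eta}{(\Lambda+1)N_0}.$$

> **Algorithm 1: UrnSearch$(\theta)$.**
>
> Maintain an urn, initially holding one ticket for each action. Maintain a partition of $[m]$ into blocks called *leaves*, initially the single block $[m]$. A new leaf is *idle*, has *incumbent* action $1$, and has *record* $1/(2T)$.
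>
> In each round, an idle leaf plays its incumbent on all its stages, and a leaf in a *trial* plays its *challenger*. If the round fails in leaf $I$, do the following.
>
> 1. If $I$ was idle, start at most one trial, choosing length $N=2^iN_0$ with probability $\rho2^{-i}$ for $i=0,\dots,\Lambda$. Its challenger is the action on a uniformly random ticket, drawn with replacement. Add one ticket for the challenger.
> 2. If $I$ was in a trial of length $N$ and this was the trial's $N$th failure, end the trial. Its *score* is $(Z-\eta N_0)/N$, where $Z$ is the number of times $I$ was passed during the trial. If the score exceeds $1+\eta$ times the record, make the challenger the incumbent and the score the record. Otherwise, remove the ticket added for this trial.
> 3. If this was the $\theta$th failure of leaf $I$ and $|I|>1$, replace $I$ by its two halves. Abandon any running trial of $I$, leaving its ticket in the urn.

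FirstSuccess loops over $t=1,2,4,\dots$. For each power of two $\theta\in[1,t]$, it runs $C\Lambda$ fresh copies of UrnSearch$(\theta)$ in sequence, for $t$ rounds each.

A score estimates the challenger's *odds* $p_I(a)/q_I(a)$. A trial whose challenger has infinite odds never produces a score. The next lemma is proved in the appendix.

**Lemma 4.** *Consider a trial of length $N\ge N_0$, run to completion, whose challenger has odds $o<\infty$. W.h.p. its score is at most $(1+\eta)o$. If $No\ge N_0$, then w.h.p. its score is also at least $(1-2\eta)o$.*

**Lemma 5.** *There is a number $1\le\Gamma\le\widetilde O(1)$ with the following property. Suppose that $V(x)\ge1/T$, that $\theta\le t\le T$, and that*

$$\Gamma\,(J\theta+\ell k+\ell t/\theta)\le tV(x)/2.$$

*Then UrnSearch$(\theta)$ has a success within $t$ rounds with probability at least $1/3$.*

*Proof.* For every block, action and trial number, sample in advance the sequence of outcomes that such a trial would see. Fix these sequences, and assume that they satisfy Lemma 4 for all $\Lambda+1$ lengths. This holds w.h.p. The outcomes at idle leaves and the algorithm's coins remain random.

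Stop at the first success or at round $t$, and call this round $\tau'$. Each split consumes $\theta$ failures, so at most $1+2t/\theta$ leaves are ever created. Records lie in $[1/(2T),T]$, so each leaf changes its record $O(\Lambda^2)$ times. The urn therefore never holds more than

$$\kappa=k+O(\Lambda^2t/\theta)$$

tickets.

Call a block *pure* if $x$ is constant on it. At most $J\Lambda$ blocks are impure. For a pure block, write $p_I=p_I(x)\ge1/T$ and $o_I=p_I/(1-p_I)\in[p_I,\infty]$. A pure leaf is *settled* if its record is at least $(1-3\eta)o_I$. New leaves are unsettled. Let $B_I$ be the expected number of failures in $I$ while it is an idle, unsettled leaf.

*Step 1: failures at unsettled leaves.* Consider such a failure, and let $a$ be the action of $x$ on $I$. Call it a *hit for $a$* if it starts a trial with challenger $a$ and $i=\lceil\log_2(1/p_I)\rceil$. Such a trial has $No_I\ge N_0$. If it is completed, its score is at least

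$$(1-2\eta)o_I\ge(1+\eta)(1-3\eta)o_I,$$

so it sets a new record. Hence the ticket of a hit is never removed.

If there have been $H$ earlier hits for $a$, the failure is therefore a hit with probability at least $\rho\,(p_I/2)(1+H)/\kappa$. The sum of $1/(1+H)$ over all hits for $a$ is at most $1+\ln t\le\Lambda$. Taking expectations and summing over the $\ell$ actions of $x$ gives

$$\sum_{I\text{ pure}}p_IB_I\le2\ell\kappa\Lambda/\rho.\tag{2}$$

*Step 2: all failures at a pure leaf.* Let $n_I^{\rm in}$ and $n_I^{\rm out}$ be the expected numbers of rounds in which $I$ is a leaf and is, respectively, reached and passed.

By Lemma 4, the incumbent of a settled leaf has odds at least $\frac{1-3\eta}{1+\eta}o_I$. So the expected number of failures while $I$ is idle and settled is at most $\frac{1+\eta}{1-3\eta}\,n_I^{\rm out}/o_I$. Each idle failure starts trials of expected total length $(\Lambda+1)\rho N_0=\eta$. Since $\eta\le1/8$,

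$$n_I^{\rm in}-n_I^{\rm out}\le(1+\eta)\Big(B_I+\frac{1+\eta}{1-3\eta}\cdot\frac{n_I^{\rm out}}{o_I}\Big)\le2B_I+(1+10\eta)\frac{n_I^{\rm out}}{o_I}.$$

Bernoulli's inequality and $1+1/o_I=1/p_I$ now give

$$n_I^{\rm in}\le p_I^{-(1+10\eta)}\,n_I^{\rm out}+2B_I.\tag{3}$$

*Step 3: summing over leaves.* Define $U_s=\big(\prod_{r\ge s}p_{r,x_r}\big)^{1+10\eta}$. This is nondecreasing in $s$, with $U_{m+1}=1$ and $U_1\ge2^{-10}V(x)$. For a block $I=\{s,\dots,s'-1\}$, put

$$E_I=U_s\,n_I^{\rm in}-U_{s'}\,n_I^{\rm out}.$$

If $I$ is pure, then (3) gives $E_I\le2U_sB_I\le2p_IB_I$. If $I$ is impure, it is split after $\theta$ failures, so $E_I\le U_s(n_I^{\rm in}-n_I^{\rm out})\le\theta$.

Within each round, the contributions of consecutive leaves to $\sum_IE_I$ telescope. A failed round contributes $U_1$ and a successful one contributes $U_1-1$. Using (2),

$$U_1\mathbb E[\tau']-1\le\sum_IE_I\le4\ell\kappa\Lambda/\rho+J\Lambda\theta.$$

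Thus $V(x)\,\mathbb E[\tau']\le\Gamma(J\theta+\ell k+\ell t/\theta)$ for some $\Gamma=O(\Lambda^8)$. The hypothesis gives $\mathbb E[\tau']\le t/2$. By Markov's inequality, a success occurs with conditional probability at least $1/2$, and hence with probability at least $1/3$ overall. ∎

*Proof of Theorem 3.* Let $v=V(x)$ and $t^*=72\Gamma^2\ell(J+k)/v^2$. If $2t^*>T$, the claim follows from $\tau\le T$.

Otherwise $v\ge1/T$. Choose powers of two $t\in[t^*,2t^*)$ and $\theta\in[6\Gamma\ell/v,12\Gamma\ell/v)$. Then $\theta\le t\le T$, and each of $\Gamma J\theta$, $\Gamma\ell k$ and $\Gamma\ell t/\theta$ is at most $tv/6$. By Lemma 5, w.h.p. the algorithm does not get past the $C\Lambda$ copies with these parameters. Up to that point it plays $O(\Lambda^2t^*)$ rounds. The exceptional event adds at most $1$ to $\mathbb E[\tau]$. ∎

## 4 Exploration That Pays for Itself

We now show how to improve a plan of positive value.

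**Theorem 6.** *There are positive integers $A,K\le\widetilde O(1)$ and an algorithm Improve$(y,n)$ with the following properties. Given a plan $y$ and a power of two $n\ge1$ with $An\le T$, it plays exactly $An$ rounds and returns a plan $y'$. If $V(y)>0$, then:*

*(a) W.h.p., $V(y')\ge V(y)$.*

*(b) The expected number of successes during the call is at least*

$$An\,V(y)-An\,\mathbb E[V(y')-V(y)]-\widetilde O(\sqrt{kn}).$$

*(c) Let $x$ be any plan and put $\varepsilon_n=K\sqrt{\ell(x)(J(x)+k)/n}$. If $V(x)\ge V(y)+2\varepsilon_n$, then with probability at least $1/K$,*

$$\frac{V(y')}{V(y)}\ge1+\frac1K\Big(1-\frac{V(y)}{V(x)}\Big).$$

Part (c) gives progress toward plans of every complexity, while the cost in part (b) involves none of these complexities.

For intuition, suppose that $y$ fails in a certain block with probability $\phi$. Testing whether an action removes a $\delta$ fraction of these failures takes about $1/(\phi\delta^2)$ rounds and causes about $1/\delta$ extra failures. A positive answer saves $n\phi\delta$ failures over the next $n$ rounds. So $\beta=n\phi\delta^2$ is both the number of tests that a block has time for and the number of tests that one discovery pays for.

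### 4.1 A Covering Problem

Consider an unknown binary matrix $\mathbf M$ with $b\le m$ rows and $k$ columns, and a parameter $1\le\beta\le T$. In one *step*, we may query at most one entry in each row. We want to *mark* rows in which we have found a $1$. The *weight* of a column is the number of unmarked rows in which it has a $1$.

> **Algorithm 2: Cover$(\beta)$.** For each $u\in\{1,2,4,\dots\}$ with $b/\beta\le u\le b$, repeat the following.
>
> 1. Draw $\lceil C\Lambda\beta u^2/b\rceil$ columns independently and uniformly. If this number is at least $k$, take all $k$ columns instead.
> 2. Query each of these columns in $\lceil C\Lambda b/u\rceil$ independent uniform rows. A column is *promising* if at least a $u/(2b)$ fraction of its queries find a $1$ in an unmarked row.
> 3. If no column is promising, move on to the next $u$. Otherwise, query all entries of one promising column. Mark every unmarked row in which it has a $1$, and assign the column to that row.
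>
> Answers are stored, so no entry is queried twice.

**Lemma 7.** *Let $W$ be the number of rows marked by Cover. W.h.p.:*

*(i) it uses $O(\Lambda^3\beta)$ steps;*

*(ii) it makes $O(\Lambda^2\beta W+\Lambda^3\sqrt{\beta bk})$ queries;*

*(iii) for every $\ell$, any $\ell$ columns have total final weight at most $4\sqrt{\ell bk/\beta}+2\ell b/\beta$.*

*Proof.* Fix an iteration with threshold $u$. Since $\beta u\ge b$, the number of queries in line 2 is

$$O\big(\Lambda^2\min\{\beta u,\;bk/u\}\big).\tag{4}$$

By Chernoff bounds, the following hold w.h.p.

- Every drawn column of weight at least $u$ is promising, and none of weight below $u/4$ is promising.
- If at least $bk/(\beta u^2)$ columns have weight at least $u$, then one of them is drawn.
- Each row receives $O(\Lambda^2\beta u/b)$ queries, so the iteration takes that many steps.

As long as these statements hold, every iteration with threshold $u$ except the last marks at least $u/4$ rows. There are then at most $4b/u+1$ such iterations, so a union bound covers all iterations. There are at most $\Lambda$ thresholds, and (i) follows.

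An iteration that marks rows makes $O(\Lambda^2\beta u)+b=O(\Lambda^2\beta u)$ queries, which is $O(\Lambda^2\beta)$ per newly marked row. Each of the at most $\Lambda$ other iterations makes $O(\Lambda^2\sqrt{\beta bk})$ queries by (4). This proves (ii).

For (iii), note that weights never increase. So at the end, for each threshold $u$, fewer than $bk/(\beta u^2)$ columns have weight at least $u$. Let $\omega_r$ be the $r$th largest final weight, and suppose that $\omega_r\ge2b/\beta$. The largest power of two $u\le\omega_r$ is then one of the thresholds. Hence $r<bk/(\beta u^2)$, and $\omega_r<2u<2\sqrt{bk/(\beta r)}$. In all cases,

$$\omega_r\le2\sqrt{bk/(\beta r)}+2b/\beta.$$

Summing over $r\le\ell$ proves (iii). ∎

### 4.2 Answering Queries by Duels

Fix a plan $y$ with $V(y)>0$. For a block $I$, let $w_I$ be the probability that $y$ reaches $I$. The probabilities that $y$ fails in $I$ and that it gets past $I$ are

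$$f_I=w_I\,q_I(y)\qquad\text{and}\qquad g_I=w_I\,p_I(y)\ge V(y).$$

Let $\delta\le1$ be a power of two and put $h=C\Lambda/\delta$. A *duel* of action $a$ on block $I$ with *margin* $\delta$ works as follows. In each round, a fair coin decides whether $I$ is played according to $y$ or entirely with $a$. A counter $S$ starts at $0$. It increases by one when the round fails in $I$ under $a$, and decreases by one when the round fails in $I$ under $y$. The duel ends when $|S|=h$ or after $4h/\delta$ failures in $I$. The action *wins* if the duel ends with $S=-h$.

If $q_I(y)>0$, the successive nonzero increments of $S$ are independent signs with mean

$$\frac{q_I(a)-q_I(y)}{q_I(a)+q_I(y)}.$$

We may therefore sample them in advance, independently for different duels. Activity in other blocks then affects how long a duel takes, but not its result. The next lemma is proved in the appendix.

**Lemma 8.** *Suppose that $q_I(y)>0$. If $q_I(a)\le(1-\delta)q_I(y)$, then w.h.p. $a$ wins. If $q_I(a)>(1-\delta/8)q_I(y)$, then w.h.p. $a$ does not win.*

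Simultaneous duels interfere, since a bad action in an early block deprives later blocks of observations. The counters measure this effect exactly.

**Lemma 9.** *Run duels with margin $\delta$ simultaneously on disjoint blocks. Play $y$ elsewhere, and on each block whose duel has ended. Let $d_I$ be the expected change of the counter of $I$ in the next round, given the past.*

*(i) The next round succeeds with probability $V(y)\big(1-\sum_Id_I/g_I\big)$.*

*(ii) If all these blocks have $f_I\ge\phi/2>0$, then w.h.p. all duels end within $O(\Lambda^3/(\phi\delta^2))$ rounds.*

*Proof.* A running duel of $a$ on $I$ lowers the probability of passing $I$, once it is reached, by $(q_I(a)-q_I(y))/2$. Multiplying this by the probability of reaching $I$ gives exactly $d_I$. Apply (1) with $\alpha$ the actual passing probabilities and $\alpha'$ those of $y$. The plan $y$ passes all stages after $I$ with probability $V(y)/g_I$, which proves (i).

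For (ii), fix a dueling block $I$. The same argument, applied to the stages before $I$, shows that $I$ is reached with probability $w_I(1-\sum_{I'<I}d_{I'}/g_{I'})$. Here the sum is over the earlier dueling blocks. While its duel runs, each visit to $I$ fails with probability at least $q_I(y)/2$. Hence

$$\Psi=\frac{2}{f_I}\cdot(\text{failures in the duel on }I)+\sum_{I'<I}\frac{S_{I'}}{g_{I'}}$$

increases by at least $1$ in expectation in every round until that duel ends.

If $I'$ is the $j$th dueling block before $I$, then at least $j$ dueling blocks follow it, so $g_{I'}\ge j\phi/2$. Thus $\Psi$ stays in an interval of length at most

$$\frac{16h}{\phi\delta}+\frac{4h(1+\ln m)}{\phi}=:D,\qquad D=O\Big(\frac{\Lambda^2}{\phi\delta^2}\Big).$$

By optional stopping, the expected remaining duration of the duel is at most $D$ from any state. By Markov's inequality, it ends within each further $\lceil2D\rceil$ rounds with probability at least $1/2$. Applying this $C\Lambda$ times and taking a union bound over $I$ proves (ii). ∎

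### 4.3 The Improvement Routine

> **Algorithm 3: Improve$(y,n)$.**
>
> 1. Play $y$ for $C\Lambda n$ rounds. Let $\hat f_I$ and $\hat g_I$ be the fractions of these rounds that fail in $I$ and that get past $I$. *Keep* the blocks with $\hat f_I\ge1/n$.
> 2. Put the last kept block of each level in a *bucket* of its own. Group the other kept blocks into buckets according to their level, $\lfloor\log_2\hat f_I\rfloor$ and $\lfloor\log_2\hat g_I\rfloor$.
> 3. Choose a bucket $\mathcal B$ and a margin $\delta\in\{1,1/2,1/4,\dots,1/n\}$ uniformly at random. Let $b=|\mathcal B|$, let $\phi=2^{\lfloor\log_2\hat f_I\rfloor}$ for $I\in\mathcal B$, and let $\beta=n\phi\delta^2$.
> 4. Run Cover$(\beta)$ with rows $\mathcal B$ and columns $[k]$. Entry $(I,a)$ is $1$ if $a$ wins a duel on $I$ with margin $\delta$. Run the duels of each step simultaneously.
> 5. Obtain $y'$ from $y$ by using the assigned action on each marked block.
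>
> If there is no bucket, if $\beta<1$, or if Cover has not finished after a total of $An$ rounds, set $y'=y$. Play $y$ in any of the $An$ rounds that remain.

*Proof of Theorem 6.* We take $A=\Theta(\Lambda^6)$ and $K=\Theta(\Lambda^4)$, with sufficiently large constants.

By Chernoff bounds, w.h.p. every estimate in line 1 that is at least $1/n$ is within a factor $2$ of the truth, and every other estimated probability is at most $2/n$. A kept block that is not the last of its level has $\hat g_I\ge1/n$, because a later kept block has $\hat f\ge1/n$. Blocks of one level are disjoint. Writing $g_{\min}=\min_{I\in\mathcal B}g_I$, every bucket therefore satisfies

$$b\phi\le1,\qquad\phi/2\le f_I\le4\phi,\qquad g_I\le8g_{\min}\qquad(I\in\mathcal B).\tag{5}$$

There are $O(\Lambda^4)$ pairs $(\mathcal B,\delta)$.

Once the pair is chosen, sampling the signs of all possible duels fixes the matrix $\mathbf M$. W.h.p., all its entries satisfy Lemma 8, the run of Cover satisfies Lemma 7, and each step satisfies Lemma 9(ii). Call this, together with the accuracy of the estimates, the *good event*. On it, Cover takes

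$$O(\Lambda^3\beta)\cdot O\big(\Lambda^3/(\phi\delta^2)\big)=O(\Lambda^6n)$$

rounds, so it finishes in time. If Cover is not run, then (a) and (b) are immediate.

*Part (a).* On the good event, Lemma 8 shows that each marked block multiplies the value by at least

$$1+\frac{\delta\,q_I(y)}{8\,p_I(y)}=1+\frac{\delta f_I}{8g_I}.$$

With $W$ marked blocks, (5) gives

$$\frac{V(y')}{V(y)}\ge1+\frac{W\delta\phi}{128\,g_{\min}}.\tag{6}$$

*Part (b).* Sum Lemma 9(i) over the rounds of the call. The expected number of successes is $AnV(y)-\mathbb E[X]$, where

$$X=\sum_{\text{duels}}\frac{V(y)}{g_I}\,S$$

and $S$ is the last value of the duel's counter. Always $X\le An$, since $V(y)\le g_I$ and each round changes at most one counter.

On the good event, we use $S\le h$ and Lemma 7(ii) to get

$$X\le\frac{V(y)\,h}{g_{\min}}\cdot O\big(\Lambda^2\beta W+\Lambda^3\sqrt{\beta bk}\big)\le O(\Lambda^3n)\,\frac{V(y)\,W\delta\phi}{g_{\min}}+O\big(\Lambda^4\sqrt{nb\phi k}\big).$$

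By (6), the first term is at most $An(V(y')-V(y))$. By (5), the second is $\widetilde O(\sqrt{kn})$.

Off the good event, we have $X\le An(V(y')-V(y))+2An$. Since $An\le T$, the term $2An$ contributes $O(1)$ in expectation. This proves (b).

*Part (c).* Condition on accurate estimates in line 1. Cut each run of $x$ into blocks, called *pieces*, so that there are at most $2J$ pieces per level. For a piece $I$, let

$$\Delta_I=\max\{0,\;q_I(y)-q_I(x)\}.$$

A kept piece with $\Delta_I\ge q_I(y)/n$ belongs to the *class* $(\mathcal B,\delta)$, where $\mathcal B$ is its bucket and $\delta\le\Delta_I/q_I(y)<2\delta$. Call a class with $d$ pieces *major* if

$$d\ge8\sqrt{\ell bk/\beta}+4\ell b/\beta.$$

A piece is major if it lies in a major class. Since $d\le b$, every major class has $\beta\ge1$.

We first show that

$$\sum_{I\text{ not major}}w_I\Delta_I\le\varepsilon_n.\tag{7}$$

The pieces are disjoint, so their values $f_I$ sum to at most $1$. Also, $w_I\Delta_I\le f_I$. Pieces that are not kept therefore contribute at most $\min\{1,4J\Lambda/n\}\le2\sqrt{J\Lambda/n}$. Pieces with $\Delta_I<q_I(y)/n$ contribute at most $1/n$.

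A class that is not major has size

$$d\le8\sqrt{\ell bk/\beta}+\min\{2J,\;4\ell b/\beta\}=O\Big(\sqrt{\ell(J+k)b/\beta}\Big).$$

By (5), each of its pieces contributes at most $8\delta\phi$. Using $\beta=n\phi\delta^2$ and $b\phi\le1$, the whole class contributes $O(\sqrt{\ell(J+k)/n})$. Summing over the $O(\Lambda^4)$ classes proves (7).

Next, let $\sigma=\sum_{I\text{ major}}\Delta_I/p_I(y)$. Raise the passing probability of every piece that is not major from $p_I(y)$ to $p_I(y)+\Delta_I$. By (1) and (7), the resulting value is at most $V(y)+\varepsilon_n$. Raising the major pieces as well multiplies this value by at most $e^\sigma$. Hence

$$V(x)\le\prod_I\big(p_I(y)+\Delta_I\big)\le e^\sigma\big(V(y)+\varepsilon_n\big)\le e^\sigma\,\frac{V(x)+V(y)}2.$$

With $z=V(y)/V(x)$, this gives $\sigma\ge1-e^{-\sigma}\ge(1-z)/2$.

Some major class $(\mathcal B,\delta)$ therefore contributes $\Omega((1-z)/\Lambda^4)$ to $\sigma$. By (5), each of its $d$ pieces contributes at most $2\delta f_I/g_I\le8\delta\phi/g_{\min}$. Thus

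$$d\,\delta\phi/g_{\min}=\Omega\big((1-z)/\Lambda^4\big).\tag{8}$$

With probability $\Omega(\Lambda^{-4})$, line 3 selects this pair and the good event holds. In that case, by Lemma 8, each piece of the class has a $1$ in one of the $\ell$ columns used by $x$. Since the class is major, Lemma 7(iii) shows that at most $d/2$ of its pieces remain unmarked. So $W\ge d/2$, and (6) and (8) prove (c). ∎

## 5 Regret Against Every Plan

We now combine the two routines. Put $L=CK^2\Lambda$.

> **Algorithm 4: AdaptivePlanner.**
>
> 1. Run FirstSuccess. If it finds a success, let $y$ be the plan played in that round.
> 2. For $n=1,2,4,\dots$, repeat the update $y\leftarrow\text{Improve}(y,n)$ a total of $L$ times.
> 3. If fewer than $2An$ rounds remain when a call with parameter $n$ is due, make no further calls and play $y$ until the end.

*Proof of Theorem 1.* Each routine does polynomial work per round. Fix a plan $x$. We may assume that $V(x)>0$, since otherwise $R_T(x)\le0$.

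*The first success.* By Theorem 3, line 1 contributes regret at most

$$V(x)\,\mathbb E[\tau]\le\min\Big\{TV(x),\;\widetilde O\big(\ell(J+k)/V(x)\big)\Big\}\le\widetilde O\big(\sqrt{\ell(J+k)T}\big).$$

The probability that a plan of value below $T^{-2}$ ever succeeds is at most $1/T$, so this event contributes at most $1$ to the regret. Now condition on the outcome of line 1, and assume that it returns a plan of value at least $T^{-2}$.

The schedule is then fixed. Let $N$ be the number of calls, and let $y_i$ and $n_i$ be the inputs of call $i$. Let $y_{N+1}$ be the final plan and $n_{N+1}$ the parameter of the first call that is not made. Put $n_0=0$. We have $N\le L\Lambda$ and $n_i\le T$ for all $i$. The length $T'$ of the final stretch satisfies

$$An_N\le T'<2An_{N+1}.\tag{9}$$

*The plans converge.* By Theorem 6(a), w.h.p. the values $V(y_i)$ never decrease. Consider the $L$ calls with one parameter $n$, and let $z=V(y)/V(x)$ for the current plan $y$. As long as $V(x)\ge V(y)+2\varepsilon_n$, the ratio $z/(1-z)$ lies in $[T^{-2},T]$.

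When the event in Theorem 6(c) occurs, the new value satisfies $z'\ge z+z(1-z)/K$. Either $z'\ge1$, or

$$\frac{z'}{1-z'}\ge\frac{z}{1-z}\cdot\frac{1+(1-z)/K}{1-z/K}\ge\Big(1+\frac1K\Big)\frac z{1-z}.$$

So this event can occur at most $6K\Lambda+1$ times before $V(x)<V(y)+2\varepsilon_n$. Until then, it has conditional probability at least $1/K$ in each call. By a Chernoff bound, w.h.p. $V(x)<V(y)+2\varepsilon_n$ after the $L$ calls.

Define $G_i=V(x)-\mathbb E[V(y_i)]$, which may be negative. If $n_i\ge2$, then all $L$ calls with parameter $n_i/2$ precede index $i$. If $n_i=1$, then $G_i\le1\le\varepsilon_1$. In both cases,

$$G_i\le O(\varepsilon_{n_i})\qquad(1\le i\le N+1).\tag{10}$$

*The exploration is repaid.* By Theorem 6(b), call $i$ contributes regret at most

$$An_i(2G_i-G_{i+1})+\widetilde O(\sqrt{kn_i}).$$

Here we also use that the inequality in (b) is trivial when $V(y)=0$. The final stretch contributes $T'G_{N+1}$. Regrouping the terms, the regret after line 1 is at most

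$$\sum_{i=1}^NA(2n_i-n_{i-1})\,G_i+(T'-An_N)\,G_{N+1}+\widetilde O(\sqrt{kT}).$$

The sequence $n_i$ is nondecreasing. Together with (9), this shows that the coefficient of each $G_i$ lies in $[0,2An_i]$. Since the coefficients are nonnegative, we may substitute (10) and obtain the bound

$$\sum_{i=1}^{N+1}O(An_i\varepsilon_{n_i})+\widetilde O(\sqrt{kT})\le\widetilde O\big(\sqrt{\ell(J+k)T}\big).\qquad∎$$

The result extends to contextual bandits by simulation.

**Corollary 10.** *Consider a stochastic contextual bandit with $k\ge2$ arms, losses in $[0,1]$, and contexts drawn i.i.d. from an unknown distribution on $[m]$. Let $x\in[k]^m$ be any optimal policy. There is a polynomial-time algorithm, given only $m,k,T$, whose expected regret is $\widetilde O(\sqrt{\ell(x)(J(x)+k)T})$.*

*Proof.* Let $\nu_s$ be the probability of context $s$ and $\mu_{s,a}$ the mean loss of arm $a$ there. We simulate an SFIPP round with plan $y$ as follows. Follow $y$ for a $\mathrm{Poisson}(1)$ number of bandit rounds, and replace each loss by a Bernoulli variable with that mean. Report the smallest context that produced a $1$, or report success if there is none.

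By Poisson thinning, this is an SFIPP instance with $p_{s,a}=e^{-\nu_s\mu_{s,a}}$. If $\mu(y)\in[0,1]$ is the expected loss of policy $y$, then $V(y)=e^{-\mu(y)}$. Hence

$$0\le\mu(y)-\mu(x)\le e\,(V(x)-V(y)).$$

Run AdaptivePlanner for $2T$ simulated rounds. The expected bandit regret of the whole simulation is at most $eR_{2T}(x)$, and cutting it off after $T$ bandit rounds cannot increase this. The simulation uses fewer than $T$ bandit rounds with probability at most $e^{-T/4}$, which adds $O(1)$. ∎

A context-lumpable instance with $r$ groups has an optimal policy with $\ell\le r$ and $J\le m$. For bounded rewards, Corollary 10 therefore recovers the rate of [LZ26]. It needs each group to share only an optimal arm, and it does not need to know $r$.

## 6 Conclusions

A planner does not have to decide in advance which stages to merge. One algorithm competes with every plan at the minimax rate for that plan's numbers of actions and runs, up to logarithmic factors.

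Our logarithmic factors are large, and we have not evaluated the algorithm experimentally. A simpler algorithm with the same guarantee would be valuable. It would also be interesting to characterize the families of comparator classes for which exploration can be made to pay for itself.

## A Deferred Proofs

*Proof of Lemma 4.* The count $Z$ is a sum of $N$ independent geometric variables $Y$ with mean $o$ and $\mathbb Ee^{\lambda Y}=1/(1-o(e^\lambda-1))$. Let $|\lambda|\le1/(4(1+o))$. Using $-\ln(1-\xi)\le\xi+\xi^2$ for $|\xi|\le1/2$, we get

$$\ln\mathbb Ee^{\lambda(Y-o)}\le2o(1+o)\lambda^2.$$

Put $D=\max\{No,N_0\}$, so that $D/(1+o)\ge N_0/2$. The Chernoff method with $\lambda=\pm\eta/(4(1+o))$ gives

$$\Pr\big[|Z-No|\ge\eta D\big]\le2\exp\Big(-\frac{\eta^2D}{8(1+o)}\Big)\le2e^{-C\Lambda/16}.$$

Outside this event, $Z-\eta N_0\le(1+\eta)No$. If also $No\ge N_0$, then $Z-\eta N_0\ge(1-2\eta)No$. ∎

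*Proof of Lemma 8.* Let $S_j$ be the sum of the first $j$ signs, let $\mu$ be their mean, and put $N=4h/\delta$. By the maximal form of Hoeffding's inequality, $|S_j-j\mu|<h/2$ for all $j\le N$, except with probability $2e^{-h^2/(8N)}=2e^{-C\Lambda/32}$. Assume that this holds.

If $q_I(a)\le(1-\delta)q_I(y)$, then $\mu\le-\delta/2$. So $S_j<h/2$ for all $j\le N$, and $S_N<-h$. The counter therefore reaches $-h$ without reaching $h$.

If $q_I(a)>(1-\delta/8)q_I(y)$, then $\mu>-\delta/8$. So $S_j>-N\delta/8-h/2=-h$ for all $j\le N$. ∎

*Proof of Theorem 2.* We apply the averaging argument of [ACFS02] to each stage. Fix $1\le d\le m$ and $2\le r\le k$, and put

$$q=\frac1{2d},\qquad\delta=\frac14\min\Big\{1,\sqrt{dr/T}\Big\}.$$

For each $s\le d$, draw $x_s$ independently and uniformly from $[r]$. At stage $s$, action $x_s$ fails with probability $(1-\delta)q$, and every other action fails with probability $q$. All later stages always succeed, and we set $x_s=x_d$ there. The plan $x$ is optimal, has at most $d$ runs, and uses at most $\min\{d,r\}$ actions.

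Every plan has value at least $1-dq=1/2$. So a plan that differs from $x$ in $j$ of the first $d$ stages has value at most $V(x)-j\delta q/2$.

Fix a stage $s\le d$ and the hidden actions at all other stages. Let $\mathbb P_a$ be the law of the interaction when $x_s=a$. Let $\mathbb P_0$ be the law when every action at stage $s$ fails with probability $q$. Let $N_a$ count the rounds whose plan has action $a$ at stage $s$.

The divergence between Bernoulli distributions with means $q$ and $(1-\delta)q$ is at most $4\delta^2q$. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\delta^2q\,\mathbb E_0[N_a]$. By Pinsker's and Jensen's inequalities,

$$\frac1r\sum_{a=1}^r\mathbb E_a[N_a]\le\frac Tr+T\sqrt{\frac{2\delta^2qT}{r}}\le\frac{3T}4.$$

Thus each of the first $d$ stages is assigned a wrong action in at least $T/4$ rounds on average. Some choice of $x$ then has

$$R_T(x)\ge\frac{\delta q}2\cdot\frac{dT}4=\frac1{64}\min\big\{T,\sqrt{drT}\big\}.$$

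If $k\ge J$, take $(d,r)=(\ell,k)$. Otherwise $J>k\ge2$, so $\ell\ge2$, and we take $(d,r)=(J,\ell)$. In both cases $\ell(x)\le\ell$, $J(x)\le J$ and $dr\ge\ell(J+k)/2$. ∎
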